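# Uniformly elliptic diffusions for which smooth fit fails at every non-critical stopping point of every smooth reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth fit holds at a stopping point of a one-dimensional diffusion if the reward and the fundamental solutions are differentiable there. The condition on the diffusion is met at almost every point, which suggests that failure is exceptional. We show that it can be the rule. We construct a diffusion with generator $\frac12(au')'$, with $a$ uniformly close to $1$, whose fundamental solutions are differentiable off a set of Hausdorff dimension zero. For every positive discount rate and every $C^2$ reward $g$ with finite value, the value function has no one-sided derivative at any stopping point where $g'\neq0$. Yet neither the speed measure nor the representing measure has an atom. The coefficient can be chosen to obey any concave $L^1$ modulus of continuity weaker than that of bounded variation, and this is optimal.

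We also show that, in every dimension, a Baire-typical uniformly elliptic scalar coefficient makes smooth fit fail at all non-critical stopping points of all $C^2$ rewards.

## 1 Introduction

Let $a:\mathbb R^d\to(0,\infty)$ be measurable, with $a$ and $1/a$ bounded, and let $X$ be the diffusion with generator $\mathcal G=\frac12\operatorname{div}(a\nabla)$. Except in Section 5 we take $d=1$. A *reward* is a continuous function $g\ge0$. For a discount rate $\alpha>0$ put
$$V(x):=\sup_\tau \mathbb E_x\big(e^{-\alpha\tau}g(X_\tau);\,\tau<\infty\big),\qquad \Gamma:=\{x:V(x)=g(x)\},$$
where $\tau$ runs over the stopping times. The function $V$ is the least $\alpha$-excessive majorant of $g$, see Shiryaev [14]. We call the elements of $\Gamma$ *stopping points*.

Suppose that $g$ is differentiable at $z\in\Gamma$. *Smooth fit* holds at $z$ if $V$ is differentiable there, in which case the two derivatives agree. We call $z$ *non-critical* if $\nabla g(z)\ne0$.

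Our starting point is the paper of Salminen and Ta [12]. Their Theorem 4.1, like the earlier results of Peskir [11] and Samee [13], yields smooth fit where the fundamental solutions $\psi_\alpha$ and $\varphi_\alpha$ are differentiable. Their Theorem 3.4 splits the jump in the scale derivative of $V$ into contributions from an atom of the speed measure and an atom of the representing measure. For smooth fit in the setting of Itô equations, see Lamberton and Zervos [10].

In the counterexamples known to us, smooth fit fails for particular data at an isolated singular point of the diffusion, such as a sticky point or an angle of the scale function. See [11, 12, 13] and Crocce and Mordecki [7], and, for further analysis of skew points, Alvarez and Salminen [1] and Zervos et al. [16].

Being monotone, $\psi_\alpha$ and $\varphi_\alpha$ are differentiable almost everywhere. One might therefore hope to drop the hypothesis on them for most rewards, for most discount rates, or at least when both kinds of atoms are absent. We show that none of these improvements is possible. Uniform ellipticity is imposed to exclude the degenerate case of a scale function that has no finite non-zero derivative anywhere.

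In Section 2 the Riesz representation is used to show that, at a non-critical stopping point, the scale function lies on one side of a line up to a small error.

In Section 3 we build a scale function that has no one-sided derivative at any such point. The closest work here comes from nonsmooth analysis. Benoist [2] and Borwein, Girgensohn and Wang [5] constructed Lipschitz functions that are proximally, respectively Hölder, subdifferentiable only on a countable set. The idea that fine oscillations can confine all touching points to a thin set is theirs. Those touching points are angles, whereas we must avoid angles in order to exclude atoms.

Section 4 contains the one-dimensional result, Theorem 4.1, its sharpness, and two examples. In Section 5 a different argument shows that the failure of smooth fit is typical in every dimension, with a lower bound for its size, see Theorem 5.2.

A *modulus* is a continuous, concave, non-decreasing function on $[0,\infty)$ that vanishes exactly at $0$. For a modulus $\omega$, we say that $g$ is $C^{1,\omega}$ near $z$ if $|\nabla g(x)-\nabla g(y)|\le C\omega(|x-y|)$ in a neighbourhood of $z$. This class always contains $C^2$. If $\omega(t)=1/\log(1/t)$ for small $t$, it contains every Hölder class $C^{1,\gamma}$.

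## 2 Riesz representation and supporting slopes

In Sections 2–4 the value function is assumed to be finite. The speed measure of $X$ is $2\,dx$, and its scale function $S$ is bi-Lipschitz with $S'=1/a$ a.e. We write $u^\pm$ for one-sided derivatives with respect to $S$, and $u'_\pm$ for ordinary ones.

Every solution of $\mathcal Gh=\alpha h$ satisfies (see Itô and McKean [9])
$$h(x)=h(z)+h^+(z)\big(S(x)-S(z)\big)+2\alpha\int_z^x\!\!\int_z^y h(t)\,dt\,dS(y).\tag{2.1}$$
The last term is $O((x-z)^2)$. The positive increasing and decreasing solutions $\psi_\alpha,\varphi_\alpha$ satisfy $\psi_\alpha^+>0>\varphi_\alpha^+$. Hence they are differentiable exactly where $S$ is.

With $w_\alpha$ denoting the Wronskian, the Green function is
$$G_\alpha(x,y)=w_\alpha^{-1}\min\{\varphi_\alpha(x)\psi_\alpha(y),\ \psi_\alpha(x)\varphi_\alpha(y)\}.$$
We use the following facts from [12, Corollary 2.6, Theorem 3.4 and its proof]. There are a Radon measure $\sigma_V$ and constants $c_1,c_2\ge0$ such that
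$$V(x)=\int G_\alpha(x,y)\,\sigma_V(dy)+c_1\varphi_\alpha(x)+c_2\psi_\alpha(x).$$
The derivatives $V^\pm$ exist everywhere, and
$$V^-(z)-V^+(z)=\sigma_V(\{z\}).\tag{2.2}$$
Moreover, $V^+(z)$ and $V^-(z)$ are the $S$-derivatives at $z$ of
$$h_J:=\Big(c_1+w_\alpha^{-1}\int_J\psi_\alpha\,d\sigma_V\Big)\varphi_\alpha+\Big(c_2+w_\alpha^{-1}\int_{J^c}\varphi_\alpha\,d\sigma_V\Big)\psi_\alpha$$
for $J=(-\infty,z]$ and $J=(-\infty,z)$, respectively.

The form of $G_\alpha$ shows that $h_J\ge V$, with equality at $z$. Thus (2.1) gives, for $z\in\Gamma$, $\lambda\in\{V^+(z),V^-(z)\}$ and $|x-z|\le1$,
$$g(x)\le V(x)\le g(z)+\lambda\big(S(x)-S(z)\big)+C(x-z)^2.\tag{2.3}$$

Let $\eta\ge0$ be a non-decreasing function. We call $p$ a *supporting slope* of $S$ at $z$ with *error* $\eta$ if, for some $s\in\{-1,1\}$ and all $x$ near $z$,
$$s\big(S(x)-S(z)-p(x-z)\big)\ge-|x-z|\,\eta(|x-z|).\tag{2.4}$$

**Lemma 2.1.** *Let $g$ be differentiable at $z\in\Gamma$.*

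*(i) If $g'(z)=0$, or if $S$ is differentiable at $z$, then smooth fit holds at $z$.*

*(ii) Let $g$ be $C^1$ near $z$ with $g'(z)\ne0$. Then $V^\pm(z)\neq0$, and both numbers $g'(z)/V^\pm(z)$ are supporting slopes at $z$ with error*
$$\eta(t)=C\Big(t+\sup_{|y-z|\le t}|g'(y)-g'(z)|\Big).$$
*For each sign, $V'_\pm(z)$ exists if and only if $S'_\pm(z)$ does, and then $V'_\pm(z)=V^\pm(z)S'_\pm(z)$.*

*(iii) If $S(z+\ell)+S(z-\ell)-2S(z)=o(\ell)$ along a sequence $\ell\downarrow0$, then $\sigma_V(\{z\})=0$.*

*Proof.* Apply (2.3) on both sides of $z$. Since $S$ is bi-Lipschitz, it follows that $\lambda=0$ if and only if $g'(z)=0$. In either case of (i), therefore, (2.3) places $V$ between two functions that agree at $z$ and are differentiable there. This proves (i).

For (ii), divide the inequality between the outer terms of (2.3) by $|\lambda|$. This gives (2.4) with $s=\operatorname{sgn}\lambda$ and $p=g'(z)/\lambda$. The last assertion of (ii) follows from
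$$V(z\pm t)-V(z)=V^\pm(z)\big(S(z\pm t)-S(z)\big)+o(t),\qquad t\downarrow0.$$

In case (iii), the same expansion and (2.2) give
$$V(z+\ell)+V(z-\ell)-2V(z)=-\sigma_V(\{z\})\big(S(z+\ell)-S(z)\big)+o(\ell).$$
The left side is at least $g(z+\ell)+g(z-\ell)-2g(z)=o(\ell)$. Hence $\sigma_V(\{z\})=0$. ∎

## 3 Non-differentiability

Each stage of the following construction adds two perturbations. A shallow triangular wave forces every point with a supporting slope to lie close to one of its vertices. A narrow spike at each vertex then destroys differentiability at that point.

**Proposition 3.1.** *Let $0<\varepsilon\le\frac12$, and let $\omega,\rho$ be moduli with $\omega(t)/\rho(t)\to0$ as $t\downarrow0$. There exist a function $S$ such that $S(x)-x$ is $1$-periodic and $\varepsilon$-Lipschitz, and positive sequences $\ell_n,\varepsilon_n\to0$ with $\ell_n+\omega(\ell_n)=o(\varepsilon_n)$, having the following properties.*

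*(a) $S$ is differentiable outside a set $N$ of Hausdorff dimension zero.*

*(b) $\int_0^1|S'(x+t)-S'(x)|\,dx\le C\rho(t)$ for all $t>0$.*

*(c) $S(z+\ell_n)+S(z-\ell_n)-2S(z)=o(\ell_n)$ for every $z$.*

*(d) If $S$ has a supporting slope at $z$ with an error satisfying $\liminf_n\eta(\ell_n)/\varepsilon_n=0$, then neither $S'_+(z)$ nor $S'_-(z)$ exists.*

*Proof.* Put $\theta(q):=\varepsilon-|q-1|$. Fix a smooth odd function $\kappa$ supported in $[-1,1]$, with $|\kappa'|\le\frac12$ and $\kappa_0:=\max\kappa>0$. Let $\|\cdot\|$ denote the supremum norm.

Start with $S_0(x)=x$. Suppose that $S_{n-1}$ is smooth, $S_{n-1}(x)-x$ is $1$-periodic, and
$$\theta_n:=\min_x\theta(S'_{n-1}(x))>0.$$
Let $\ell_n$ be the reciprocal of a large integer, and set
$$\varepsilon_n:=n\big(1+\|S''_{n-1}\|\big)\big(\ell_n+\omega(\ell_n)\big).$$
Concavity of $\omega$ gives $t+\omega(t)=o(\rho(t))$. We may therefore take $\ell_n$ so small that
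$$\varepsilon_n\le2^{-n-2}\min\{\theta_n,\rho(\ell_n)\},\qquad \ell_n\le\varepsilon_{n-1}\delta_{n-1}/n,\tag{3.1}$$
the second condition being omitted for $n=1$. Next choose $\delta_n>0$ so small that
$$\delta_n\le\varepsilon_n\ell_n/n,\qquad \delta_n\le2^{-n}\ell_n^{\,n},\qquad \delta_n\le2^{-n}\ell_n\rho(\delta_n).\tag{3.2}$$
In particular, $\delta_n\le\ell_n/16$. Let $Z_n:=\frac12\ell_n\mathbb Z$.

Let $r_n$ be the convolution of $\varepsilon_n\operatorname{dist}(x,\ell_n\mathbb Z)$ with a smooth even probability density supported in $[-\delta_n,\delta_n]$. Then $r_n$ has period $\ell_n$, and $|r_n'|\le\varepsilon_n$, with equality at distance at least $\delta_n$ from $Z_n$. Define
$$k_n(x):=\sum_{v\in Z_n}\theta\big(S'_{n-1}(v)\big)\,\delta_n\,\kappa\Big(\frac{x-v}{\delta_n}\Big),\qquad S_n:=S_{n-1}+r_n+k_n.$$
The terms of $k_n$ have disjoint supports. If $|x-v|\le\delta_n$ for some $v\in Z_n$, and $q=S'_{n-1}(v)$, then
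$$|S_n'(x)-1|\le|q-1|+\delta_n\|S''_{n-1}\|+\varepsilon_n+\tfrac12\theta(q)\le\varepsilon-\tfrac12\theta(q)+2\varepsilon_n<\varepsilon.$$
At all other points, $|S'_n-1|\le\varepsilon-\theta_n+\varepsilon_n<\varepsilon$. Thus $\theta_{n+1}>0$, and the induction continues.

We have $\|S_n-S_{n-1}\|\le\ell_n$. By (3.1), $S_n$ converges uniformly to a function $S$, and
$$\|S-S_n\|\le2\ell_{n+1}=o(\varepsilon_n\delta_n).\tag{3.3}$$
The function $S(x)-x$ is $1$-periodic and $\varepsilon$-Lipschitz.

(a) Let $N$ be the set of points $z$ with $\operatorname{dist}(z,Z_n)\le2^n\delta_n$ for infinitely many $n$. Within $[0,1]$, the $n$th of these neighbourhoods is covered by at most $3/\ell_n$ intervals of length $2\ell_n^{\,n}$. Since $\sum_n\ell_n^{\,n\beta-1}<\infty$ for every $\beta>0$, the set $N$ has dimension zero.

Let $z\notin N$ and let $n$ be large. Then $k_n$ vanishes within distance $(2^n-1)\delta_n$ of $z$, and $\|k_n\|\le\delta_n/2$. So all difference quotients of $r_n+k_n$ at $z$ are bounded by $\varepsilon_n+2^{-n}$. These bounds are summable, and the series for $S$ can be differentiated term by term at $z$.

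(b) For smooth $1$-periodic $f$, with norms taken in $L^1(0,1)$,
$$\|f(\cdot+t)-f\|_1\le\min\{2\|f\|_1,\ t\|f'\|_1\}.$$
For $f=r_n'$ this is at most $4\varepsilon_n\min\{1,t/\ell_n\}$. For $f=k'_n$ it is at most $C(\delta_n/\ell_n)\min\{1,t/\delta_n\}$. A modulus satisfies $\min\{1,t/r\}\le\rho(t)/\rho(r)$, so by (3.1) and (3.2) both bounds are at most $C2^{-n}\rho(t)$. Summation proves (b).

(c) Fix $z$ and put $q_n:=S'_{n-1}(z)$. We have $\ell_n\|S''_{n-1}\|\le\varepsilon_n/n$ and $\|k_n\|\le\varepsilon_n\ell_n/n$. Together with (3.3) and the periodicity of $r_n$, these bounds yield
$$S(z\pm\ell_n)-S(z)=\pm\ell_nq_n+o(\varepsilon_n\ell_n).\tag{3.4}$$
Adding the two relations proves (c).

(d) Let $p$ and $s$ be as in (2.4). Restrict $n$ to a subsequence along which $\eta(\ell_n)=o(\varepsilon_n)$. Inserting both relations (3.4) into (2.4) gives
$$p=q_n+o(\varepsilon_n).\tag{3.5}$$
For large $n$ it follows that $\theta(p)\ge\theta_n-\varepsilon_n>0$.

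Suppose that $\operatorname{dist}(z,Z_n)\ge2\delta_n$ for infinitely many of these $n$. On $[z-\delta_n,z+\delta_n]$ the function $k_n$ then vanishes and $r_n$ is affine. By (3.3),
$$S(z\pm\delta_n)-S(z)=\pm\delta_n\big(q_n+r'_n(z)\big)+o(\varepsilon_n\delta_n).$$
Since $\eta(\delta_n)\le\eta(\ell_n)$, inequality (2.4) gives $p=q_n+r_n'(z)+o(\varepsilon_n)$. This contradicts (3.5), because $|r_n'(z)|=\varepsilon_n$.

For large $n$ there is therefore $v_n\in Z_n$ with $|z-v_n|<2\delta_n$, and $S'_{n-1}(v_n)\to p$. Uniformly for $|x-z|\le3\delta_n$,
$$S(x)-S(z)-p(x-z)=k_n(x)-k_n(z)+o(\delta_n).\tag{3.6}$$
Apply (2.4) at a point where $sk_n$ attains its minimum over $[v_n-\delta_n,v_n+\delta_n]$. We obtain
$$-sk_n(z)\ge\big(\kappa_0\theta(p)-o(1)\big)\delta_n.$$
On the other hand, $k_n(z\pm3\delta_n)=0$. Hence (3.6) gives, for both signs,
$$s\big(S(z\pm3\delta_n)-S(z)\mp3\delta_np\big)\ge\big(\kappa_0\theta(p)-o(1)\big)\delta_n.$$
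On each side of $z$, the difference quotients with step $3\delta_n$ thus stay away from $p$. By (3.4) and (3.5), those with step $\ell_n$ converge to $p$. ∎

## 4 Application to optimal stopping

### 4.1 Failure of smooth fit

Let $\mathcal C$ be the space of non-negative $C^1$ functions $g$ such that $g$ and $g'$ vanish at infinity. It is complete for the distance given by $\|g\|+\|g'\|$.

**Theorem 4.1.** *Let $0<\varepsilon<1$, and let $\omega,\rho$ be moduli with $\omega(t)/\rho(t)\to0$ as $t\downarrow0$. There exist a $1$-periodic coefficient $a$ with $|a-1|\le\varepsilon$ and*
$$\int_0^1|a(x+t)-a(x)|\,dx\le C\rho(t),\qquad t>0,\tag{4.1}$$
*a set $N$ of Hausdorff dimension zero, and a dense $G_\delta$ set $\mathcal R\subset\mathcal C$, such that the following hold for every $\alpha>0$ and every reward $g$ with finite value.*

*(i) $\psi_\alpha$ and $\varphi_\alpha$ are differentiable outside $N$.*

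*(ii) Let $z$ be a non-critical stopping point. If $g$ is $C^{1,\omega}$ near $z$, or if $g\in\mathcal R$, then $z\in N$ and $V$ has neither a left nor a right derivative at $z$.*

*(iii) If $g$ is differentiable at every stopping point, then $\sigma_V$ has no atoms.*

*Proof.* Apply Proposition 3.1 with $\varepsilon/2$ in place of $\varepsilon$, and put $a=1/S'$. Then $|a-1|\le\varepsilon$, part (b) gives (4.1), and part (a) gives (i).

Let $\mathcal R$ consist of those $g\in\mathcal C$ for which
$$\liminf_n\ \varepsilon_n^{-1}\sup_{|x-y|\le\ell_n}|g'(x)-g'(y)|=0.$$
Each supremum depends continuously on $g$, so $\mathcal R$ is a $G_\delta$ set. It is dense because it contains all mollifications of elements of $\mathcal C$.

Under either assumption in (ii), the error in Lemma 2.1(ii) satisfies $\liminf_n\eta(\ell_n)/\varepsilon_n=0$. By Proposition 3.1(d), $S$ has no one-sided derivative at $z$. Hence $z\in N$, and by Lemma 2.1(ii), $V$ has no one-sided derivative there either.

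Finally, $\mathcal GV=\alpha V$ on each component of $\Gamma^c$, see Dayanik and Karatzas [8]. Thus $\sigma_V$ is carried by $\Gamma$, and (iii) follows from Lemma 2.1(iii) and Proposition 3.1(c). ∎

**Remark 4.2.** In the situation of (iii), both terms in the jump formula of [12, Theorem 3.4] vanish, and $V$ is everywhere differentiable with respect to $S$. At the points in (ii) the reward is not $S$-differentiable, so smooth fit through the scale is not available either.

### 4.2 Sharpness

By Lemma 2.1(i), critical stopping points cannot be included in Theorem 4.1. The next result shows that $\mathcal R$ cannot be all of $\mathcal C$, and it limits the regularity of $a$.

**Proposition 4.3.** *Let $a$ and $1/a$ be bounded and let $\alpha>0$. For almost every $z$ there is a compactly supported $C^1$ reward with $z=\min\Gamma$ and $V'(z)=g'(z)\ne0$. Suppose in addition that $a$ is $1$-periodic and satisfies (4.1).*

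*(i) If $\rho(t)=t$, the reward can be taken in $C^\infty$.*

*(ii) If $\rho(t)=t^\beta$ and $0<\gamma<\beta\le1$, it can be taken in $C^{1,\gamma}$.*

*Proof.* Let $S$ be differentiable at $z$. Then $\psi_\alpha'(z)>0$, and (2.1) gives
$$\psi_\alpha(z+t)=\psi_\alpha(z)+\psi_\alpha'(z)t+R(t),$$
$$R(t)=\psi_\alpha^+(z)\big(S(z+t)-S(z)-S'(z)t\big)+O(t^2).$$
Choose a continuous non-decreasing $\eta$ with $\eta(0)=0$ and $|R(t)|\le|t|\eta(|t|)$ for $|t|\le1$. The function
$$f(t):=t^2+\int_0^{2|t|}\eta(r)\,dr$$
is $C^1$, satisfies $f(0)=f'(0)=0$, and exceeds $|R(t)|$ for $0<|t|\le1$. Set
$$g(z+t):=\zeta(t)\big(\psi_\alpha(z)+\psi'_\alpha(z)t-f(t)\big),$$
where $0\le\zeta\le1$ is smooth, equals $1$ near $0$, and has sufficiently small support.

Then $0\le g\le\psi_\alpha$, and $g=\psi_\alpha$ only at $z$. Consequently $V\le\psi_\alpha$, and stopping at $z$ shows that $V=\psi_\alpha$ on $(-\infty,z]$. Thus $z=\min\Gamma$ and $V'(z)=g'(z)=\psi_\alpha'(z)$.

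In case (i), $S'$ has a version of locally bounded variation, which is differentiable a.e. So $R(t)=O(t^2)$ for a.e. $z$, and we may use $f(t)=Kt^2$ with $K$ large.

In case (ii), put
$$D_j(z):=2^j\int_{|t|\le2^{-j}}|S'(z+t)-S'(z)|\,dt.$$
By (4.1), $\int_0^1\sum_j2^{j\gamma}D_j(z)\,dz<\infty$. So $R(t)=O(|t|^{1+\gamma})$ for a.e. $z$, and we may use $f(t)=K|t|^{1+\gamma}$. ∎

**Corollary 4.4.** *For a modulus $\rho$ the following are equivalent.*

*(i) There is a $1$-periodic uniformly elliptic coefficient satisfying (4.1) for which smooth fit fails at every non-critical stopping point, for all bounded $C^2$ rewards and all $\alpha>0$.*

*(ii) $\rho(t)/t\to\infty$ as $t\downarrow0$.*

*Proof.* If (ii) holds, apply Theorem 4.1 with $\omega(t)=t$. Otherwise concavity gives $\rho(t)\le Ct$, and Proposition 4.3(i) applies. ∎

In the same way, for $C^{1,\gamma}$ rewards and $\rho(t)=t^\beta$, such a coefficient exists if $\beta<\gamma$ and does not exist if $\beta>\gamma$.

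### 4.3 Example: a linear reward

We consider the reward that was studied for sticky Brownian motion in [7, 12]. There the stopping region is a half-line, and smooth fit fails on a bounded interval of discount rates.

**Proposition 4.5.** *Let $X$ be as in Theorem 4.1 and $g(x)=(1+x)^+$. For every $\alpha>0$ the value is finite, and $\Gamma$ is an uncountable set of Hausdorff dimension zero with a least element. The measure $\sigma_V$ is non-zero, singular and atomless. At no point of $\Gamma$ does $V$ have a one-sided derivative.*

*Proof.* By (2.1), $\psi_\alpha$ grows at least quadratically at $+\infty$. Hence $g/\psi_\alpha$ attains its maximum $M$ and has a smallest maximizer $x^*>-1$. We have $V\le M\psi_\alpha$, with equality on $(-\infty,x^*]$. Thus $x^*=\min\Gamma$, every stopping point is non-critical, and Theorem 4.1 applies.

It remains to prove that $\sigma_V\ne0$, since a non-zero atomless measure cannot be carried by a countable set. For each $\epsilon>0$ there is $K>0$ with $g\le\epsilon\psi_\alpha+K$. This majorant is $\alpha$-excessive, so $V/\psi_\alpha\to0$ at $+\infty$. If $\sigma_V$ vanished, $V$ would be a linear combination of $\varphi_\alpha$ and $\psi_\alpha$. It would then equal $M\psi_\alpha$ everywhere, a contradiction. ∎

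### 4.4 Example: countably many angles

If angles are allowed, the exceptional set can even be countable. The following scale function is modelled on the dyadic examples in [5]:
$$S(x):=x+\sum_{j\ge1}(-4)^{-j}\operatorname{dist}(x,\ell_j\mathbb Z),\qquad \ell_j:=2^{-j^2}.$$
Its difference quotients lie in $[\frac23,\frac43]$, and its one-sided derivatives can be computed term by term.

**Proposition 4.6.** *Let $a=1/S'$ and $\alpha>0$. Then $\psi_\alpha$ and $\varphi_\alpha$ are differentiable off the dyadic rationals. Suppose that $V$ is finite and that $g'$ is Hölder continuous near a non-critical stopping point $z$. Then $z$ is dyadic, $V'_+(z)$ and $V'_-(z)$ exist, and neither equals $g'(z)$.*

*Proof.* The first assertion follows by termwise differentiation. By Lemma 2.1(ii), it suffices to show that (2.4) with $\eta(t)=Ct^\gamma$, $\gamma>0$, forces $z$ to be dyadic and $p\ne S'_\pm(z)$.

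Take $n$ large with $(-1)^n=s$, so that $\eta(\ell_n)<\frac134^{-n}$. Let $f_n$ be the sum of the terms with $j\ge n$. Then $S-f_n$ is affine between consecutive points of $\ell_n\mathbb Z$, the function $f_n$ vanishes at those points, and
$$sf_n(x)\ge\tfrac234^{-n}\operatorname{dist}(x,\ell_n\mathbb Z).$$

Suppose that $z$ lies strictly between consecutive points $x_-<x_+$ of $\ell_n\mathbb Z$. Take the convex combination of the inequalities (2.4) at $x_\pm$ that cancels the linear terms. It gives
$$sf_n(z)\le2\,\frac{(x_+-z)(z-x_-)}{\ell_n}\,\eta(\ell_n)\le2\operatorname{dist}(z,\ell_n\mathbb Z)\,\eta(\ell_n),$$
a contradiction. Hence $z\in\ell_n\mathbb Z$.

It follows that $(f_n)'_\pm(z)=\pm\frac45s4^{-n}$, and so
$$S(z\pm\ell_n)-S(z)=\pm\ell_nS'_\pm(z)-\tfrac45s4^{-n}\ell_n.$$
Now (2.4) yields $\pm s\big(S'_\pm(z)-p\big)\ge\frac454^{-n}-\eta(\ell_n)>0$. ∎

## 5 Typical coefficients in any dimension

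Fix $d\ge1$ and $\Lambda>1$. Let $\mathcal A$ be the completely metrizable space of measurable functions $a:\mathbb R^d\to[1,\Lambda]$, with the topology of $L^1_{\rm loc}$. Write $P_t^a$ for the conservative semigroup of $X$ and $p_t^a$ for its continuous density. We use two facts from Stroock [15, Section II.3].

**(A)** Aronson's bounds hold: for some $M=M(d,\Lambda)$,
$$M^{-1}t^{-d/2}e^{-M|x-y|^2/t}\le p^a_t(x,y)\le Mt^{-d/2}e^{-|x-y|^2/(Mt)}.$$

**(B)** If $a_n\to a$ in $\mathcal A$, then $p_t^{a_n}\to p_t^a$ locally uniformly, for each $t>0$.

We shall perturb a coefficient by sparse periodic inclusions. That such inclusions can govern a solution is familiar from homogenization, see Cioranescu and Murat [6]. For the periodic corrector used below, see Bensoussan, Lions and Papanicolaou [3].

Fix a smooth function $\zeta$ supported in $(\frac12,2)$ and equal to $1$ near $1$. For a unit vector $p$ put $\phi_0(y):=\zeta(|y|)\,p\cdot y/|y|$, and define
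$$c_d:=\frac{|B(0,1)|}{5\|\Delta\phi_0\|_{L^1}},\qquad c:=c_d\Big(1-\frac1\Lambda\Big).$$
These constants do not depend on $p$.

**Lemma 5.1.** *Let $L$ be a translate of $\mathbb Z^d$, let $0<\delta<\frac14$, and let $q\in[1,\Lambda]$. Define*
$$b(y):=\begin{cases}1,&\operatorname{dist}(y,L)<\delta,\\ \Lambda,&\delta\le\operatorname{dist}(y,L)<2\delta,\\ q,&\text{otherwise.}\end{cases}$$
*Let $p$ be a unit vector, and let $W:\mathbb R^d\to(-\infty,\infty]$ be a Borel function with*
$$W(0)=0,\qquad W(y)\ge p\cdot y,\qquad P_1^bW\le W.$$
*Then $\operatorname{dist}(0,L)\le2\delta$, and $W(y)>p\cdot y+c|y|$ for some $y$.*

*Proof.* Let $\chi$ be the periodic weak solution of $\operatorname{div}\big(b(p+\nabla\chi)\big)=0$. It is unique up to a constant, and it is continuous by the De Giorgi–Nash theorem. Normalize it by $\min\chi=0$.

The function $H(y):=p\cdot y+\chi(y)$ satisfies $P_1^bH=H$. For smooth periodic coefficients this follows from Itô's formula. The general case follows by mollifying $b$ and using (A), (B) and the uniform Hölder bound on the correctors.

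Consequently $Y:=W-H$ satisfies $Y\ge-\chi$ and $P_1^bY\le Y$. Let $X$ have coefficient $b$. For $\epsilon>0$ the set $\{\chi<\epsilon\}$ is non-empty, open and periodic, so by (A) the chain $(X_j)_{j\in\mathbb N}$ hits it almost surely. Optional stopping for the supermartingale $Y(X_j)$, which is bounded below, gives $Y\ge-\epsilon$. Hence
$$W(y)\ge p\cdot y+\chi(y)\quad\text{for all }y,\qquad \chi(0)=0.\tag{5.1}$$

Next let $o\in L$, and test the equation for $\chi$ with $\phi(y):=\phi_0((y-o)/\delta)$. The normal derivative of $\phi$ vanishes on $\partial B(o,\delta)$. Integration by parts on the two sides of this sphere therefore gives
$$\int b\,\chi\,\Delta\phi=-\int b\,\nabla\chi\cdot\nabla\phi=\int b\,p\cdot\nabla\phi=-(\Lambda-1)\int_{\partial B(o,\delta)}(p\cdot\nu)^2,$$
where $\nu$ is the outer unit normal. The last integral equals $|B(0,1)|\delta^{d-1}$, while $\|\Delta\phi\|_{L^1}=\delta^{d-2}\|\Delta\phi_0\|_{L^1}$. It follows that
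$$\max_{|y-o|\le2\delta}\chi(y)\ge5c\delta.\tag{5.2}$$

Suppose that $0$ belongs to $E:=\{y:\operatorname{dist}(y,L)>2\delta\}$. The function $\chi$ is harmonic in $E$, and $E$ is connected modulo $\mathbb Z^d$. By (5.1) and the strong minimum principle, $\chi=0$ on $E$. Since $b$ is symmetric about $o$, the function $u(y):=\chi(y)+\chi(2o-y)$ is a periodic solution of $\operatorname{div}(b\nabla u)=0$, and hence constant. It vanishes on $E$, so $\chi\ge0$ forces $\chi\equiv0$. This contradicts (5.2).

We may thus choose $o\in L$ with $|o|\le2\delta$. By (5.2) there is $y$ with $|y|\le4\delta$ and $\chi(y)\ge5c\delta>c|y|$. Now apply (5.1). ∎

**Theorem 5.2.** *Let $\omega$ be a modulus. For every $a$ in a dense $G_\delta$ subset of $\mathcal A$ there is a Lebesgue null set $N_a$ with the following property. Let $\alpha>0$, let $g$ be a reward, and let $z$ be a non-critical stopping point near which $g$ is $C^{1,\omega}$. Then $z\in N_a$ and*
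$$\limsup_{x\to z}\frac{V(x)-g(x)}{|x-z|}\ge c_d\Big(1-\frac1\Lambda\Big)|\nabla g(z)|.\tag{5.3}$$
*In particular, $V$ is not differentiable at $z$.*

*Proof.* For an integer $k\ge1$, let $K_k(a)$ be the set of points $z$ with $|z|\le k$ for which there are a unit vector $p$ and a Borel function $U:\mathbb R^d\to[-k,k]$ such that
$$U(z)=0,\qquad P_t^aU\le U+kt\quad(t>0),\tag{5.4}$$
$$U(z+y)\ge p\cdot y-k|y|\omega(|y|)\quad(|y|\le1/k).\tag{5.5}$$
Let $K_k^*(a)$ be the subset for which $p$ and $U$ can be chosen to satisfy also
$$U(z+y)\le p\cdot y+c|y|\quad(|y|\le1/k).\tag{5.6}$$
Both sets increase with $k$. Put
$$\mathcal O_k:=\{a\in\mathcal A:\ K_k^*(a)=\emptyset,\ |K_k(a)|<1/k\}.$$

*Step 1: every $a\in\bigcap_k\mathcal O_k$ has the stated property.* The set $N_a:=\bigcup_kK_k(a)$ is null. Given $\alpha$, $g$ and $z$, let $u:=\min\{V,V(z)+1\}$. Then $e^{-\alpha t}P^a_tu\le u$, and hence $P^a_tu\le u+\alpha t\|u\|$. Set
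$$U:=\frac{u-u(z)}{|\nabla g(z)|},\qquad p:=\frac{\nabla g(z)}{|\nabla g(z)|}.$$
Since $g\le u\le V$ near $z$, conditions (5.4) and (5.5) hold for large $k$. Thus $z\in N_a$. If (5.3) failed, then (5.6) would also hold for large $k$, contrary to $K_k^*(a)=\emptyset$. Finally, $V-g$ has a minimum at $z$, so (5.3) excludes differentiability.

*Step 2: $\mathcal O_k$ is open.* Let $a_n\to a$ and $z_n\to z$, where $z_n\in K_k(a_n)$ with data $p_n,U_n$. Pass to a subsequence with $p_n\to p$, and define
$$U(z+y):=\liminf_nU_n(z_n+y).$$
Fact (B) and Fatou's lemma, applied to $U_n+k$, give (5.4). Inequality (5.5) passes to the limit, and so does (5.6) when it is assumed.

Thus $K_k$ and $K_k^*$ have closed graphs and take values in a fixed compact ball. An open set containing $K_k(a)$ therefore contains $K_k(a')$ for all $a'$ near $a$, and likewise for $K_k^*$. Openness follows from the outer regularity of Lebesgue measure.

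*Step 3: $\mathcal O_k$ is dense.* Fix a continuous $a_0\in\mathcal A$ and $0<\delta<\frac14$. For $0<\ell\le1$ define
$$a_\ell(x):=\begin{cases}1,&\operatorname{dist}(x,\ell\mathbb Z^d)<\delta\ell,\\ \Lambda,&\delta\ell\le\operatorname{dist}(x,\ell\mathbb Z^d)<2\delta\ell,\\ a_0(x),&\text{otherwise.}\end{cases}$$
We claim that, for all sufficiently small $\ell$,
$$K_k^*(a_\ell)=\emptyset,\qquad K_k(a_\ell)\subset\{x:\operatorname{dist}(x,\ell\mathbb Z^d)<3\delta\ell\}.\tag{5.7}$$
This suffices. Indeed, (5.7) gives $|K_k(a_\ell)|\le C(d,k)\delta^d$, we have $a_\ell\to a_0$ as $\delta\to0$ uniformly in $\ell$, and continuous coefficients are dense in $\mathcal A$.

Suppose that one of the two assertions in (5.7) fails along a sequence $\ell\to0$, at points $z_\ell$ with data $p_\ell,U_\ell$. Passing to a subsequence, we may assume that $z_\ell\to z$, that $p_\ell\to p$, and that the lattices $\mathbb Z^d-z_\ell/\ell$ converge to a translate $L$ of $\mathbb Z^d$. Put
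$$b_\ell(y):=a_\ell(z_\ell+\ell y),\qquad W_\ell(y):=\ell^{-1}U_\ell(z_\ell+\ell y).$$
Then $b_\ell$ converges in $\mathcal A$ to the coefficient $b$ of Lemma 5.1, with $q=a_0(z)$. By scaling, (5.4) gives
$$P_1^{b_\ell}W_\ell\le W_\ell+k\ell.$$
Moreover, $W_\ell(y)\ge-C|y|$ for all $y$, with $C$ independent of $\ell$. This follows from (5.5) when $\ell|y|\le1/k$, and from $U_\ell\ge-k$ otherwise.

Let $W:=\liminf W_\ell$. Then $W(0)=0$, and (5.5) gives $W(y)\ge p\cdot y$. Using (A) and (B), apply Fatou's lemma to $W_\ell+C|y|$ and dominated convergence to $C|y|$. This yields $P_1^bW\le W$.

If the first assertion in (5.7) fails, then (5.6) gives $W(y)\le p\cdot y+c|y|$ for all $y$. If the second fails, then $\operatorname{dist}(0,L)\ge3\delta$. Either conclusion contradicts Lemma 5.1, and (5.7) is proved.

By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. ∎

**Remark 5.3.** (i) For $d=1$ the bound (5.3) has the optimal order as $\Lambda\downarrow1$. The supporting slope $p=g'(z)/\lambda$ and all difference quotients of $S$ lie in $[1/\Lambda,1]$. Hence (2.3) bounds the left side of (5.3) by $(\Lambda-1)|g'(z)|$.

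(ii) Blank and Hao [4] prove a quadratic upper bound at free boundary points for divergence form operators with measurable coefficients. Their setting corresponds to obstacles with $\mathcal Gg$ bounded. Theorem 5.2 shows that ordinary smoothness of the obstacle cannot replace that condition, even for first-order contact.

## References

[1] L. H. R. Alvarez E. and P. Salminen. Timing in the presence of directional predictability: optimal stopping of skew Brownian motion. *Math. Methods Oper. Res.* 86 (2017), 377–400.

[2] J. Benoist. Intégration du sous-différentiel proximal: un contre exemple. *Canad. J. Math.* 50 (1998).

[3] A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[4] I. Blank and Z. Hao. The mean value theorem and basic properties of the obstacle problem for divergence form elliptic operators. arXiv:1302.2952.

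[5] J. M. Borwein, R. Girgensohn and X. Wang. On the construction of Hölder and proximal subderivatives. *Canad. Math. Bull.* 41 (1998).

[6] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar II*. Pitman, 1982.

[7] F. Crocce and E. Mordecki. Explicit solutions in one-sided optimal stopping problems for one-dimensional diffusions. arXiv:1302.0712.

[8] S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.* 107 (2003), 173–212.

[9] K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths*. Springer, 1974.

[10] D. Lamberton and M. Zervos. On the optimal stopping of a one-dimensional diffusion. arXiv:1207.5491.

[11] G. Peskir. Principle of smooth fit and diffusions with angles. *Stochastics* 79 (2007), 293–302.

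[12] P. Salminen and B. Q. Ta. Differentiability of excessive functions of one-dimensional diffusions and the principle of smooth fit. arXiv:1310.1901.

[13] F. Samee. On the principle of smooth fit for killed diffusions. *Electron. Commun. Probab.* 15 (2010), 89–98.

[14] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, 1978.

[15] D. W. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. In *Séminaire de Probabilités XXII*, Lecture Notes in Math. 1321. Springer, 1988, 316–347.

[16] M. Zervos, N. Rodosthenous, P. C. Lon and T. Bernhardt. Discretionary stopping of stochastic differential equations with generalised drift. arXiv:1903.03834.
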